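\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bG}{\bm{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dkl}{D_{\textup{KL}}}
\newcommand{\ars}{\textup{A}}
\newcommand{\grs}{\textup{G}}
\newcommand{\vari}{\textup{Var}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{On the Asymptotic Normality of Federated Decision Making:\\ A Short Proof}
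\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a group of agents that repeatedly update a shared belief with
private observations, while a server pools their posteriors by arithmetic or
geometric averaging. Kayaalp, \.Inan, Koivunen, Telatar and Sayed showed that
the log-beliefs are asymptotically normal. Their proof for arithmetic
averaging, which is the difficult case, starts from an earlier theorem on the
exponential rate of learning. We give a short proof that needs neither this
rate nor the fact that the agents learn. One telescoping inequality shows
that the logarithms of the Bayes normalizers are square summable. By
Cauchy--Schwarz, every log-belief is then within $o(\sqrt{i})$ of an i.i.d.\
random walk after $i$ rounds, almost surely. The proof allows arbitrary
dependence across agents and uses no identifiability condition.
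\end{abstract}

\section{Introduction and Related Work}

Hospitals, sensors and mobile devices often hold evidence about the same
question but cannot gather their data in one place. In federated decision
making they exchange opinions instead. In every round, $(i)$ each agent
revises the current belief with its newest observation, $(ii)$ a server pools
the revised beliefs, and $(iii)$ the pooled belief becomes everyone's prior
for the next round. The two standard pooling rules are \emph{arithmetic}
averaging (AA) and \emph{geometric} averaging (GA).

This scheme is non-Bayesian social learning \cite{jmst,zhao,nedic,lalitha,book}
with a fusion center. Convergence to the truth is studied in \cite{jmst,zhao}
for AA and in \cite{nedic,lalitha} for GA, where the rate of convergence is
also found. For AA, the rate was bounded by linearization in \cite{jmt} and
identified in \cite{rate}. A rate ignores the fluctuations of the beliefs,
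and on its own it can be a misleading measure of performance \cite{scala}.
Kayaalp, \.Inan, Koivunen, Telatar and Sayed \cite{source} described these
fluctuations by proving a central limit theorem (CLT) for both rules.

Under GA the log-belief ratio is exactly a random walk, and the CLT is
immediate. Under AA each agent divides by a different normalizer, and these do
not cancel. The only earlier proof that we know for AA, that of
\cite{source}, has three layers. The first is almost sure learning of the
truth \cite{zhao}. The second is the exact exponential rate, which
\cite{rate} deduces from the first by constructing extremal processes. The
third, in \cite[Appendix~A]{source}, feeds this rate back into the recursion.
It compares the log-belief with a random walk, separately from above and from
below, on a sequence of high-probability events.

In this paper we replace all three layers by one estimate. The comparison
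walk is the one used in \cite{source}. The estimate is also classical. For a
single Bayesian agent it is the telescoping bound of Solomonoff
\cite{solomonoff}, from which Hutter \cite{hutter} derives a sum-of-squares
bound for predictive likelihood ratios. Its combination with Jensen's
inequality for AA is the opening step of the consistency proofs in
\cite{jmst,zhao}; see also \cite{book}. Our contribution is to observe that
this opening step already gives the CLT. The argument of \cite{source} makes
the one-step errors summable, for which it needs to know how fast the agents
learn. But an error of $o(\sqrt{i})$ is harmless, so \emph{square}
summability is enough. We prove the estimate from scratch, and the proof uses
only Jensen's inequality, monotone convergence, Cauchy--Schwarz, and the
i.i.d.\ CLT with Slutsky's lemma.

\medskip
\noindent\textbf{Notation}. We follow \cite{source}. Boldface marks random
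quantities, $\propto$ means equality after normalization over the hypotheses,
$\dkl$ is the Kullback--Leibler divergence, and $\Phi$ is the standard normal
distribution function. Logarithms are natural.

\section{Federated Decision Making}\label{sec:model}

We recall the model of \cite{source}. There is a set $\cK$ of $K$ agents and a
finite set $\Theta$ of hypotheses, one of which, $\theta^\circ$, is true.
Agent $k$ has a likelihood $L_k(\cdot|\theta)$ for each $\theta\in\Theta$. At
time $i\ge1$ it observes $\bxi_{k,i}$, which has density
$L_k(\cdot|\theta^\circ)$. The vectors $(\bxi_{k,i})_{k\in\cK}$ are i.i.d.\
over time, and their coordinates may depend on each other in any way.

The process starts from a fixed probability vector $\bmu_0=\mu_0$ on $\Theta$
with positive entries. In round $i$, agent $k$ computes
\begin{equation}\label{eq:adapt}
\bpsi_{k,i}(\theta)\propto L_k(\bxi_{k,i}|\theta)\,\bmu_{i-1}(\theta)
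\qquad\text{(Adapt)}.
\end{equation}
The server has fixed weights $\pi_k>0$ with $\sum_k\pi_k=1$, and uses one of
the following two rules throughout:
\begin{align}
\bmu_i(\theta)&=\sum_{k\in\cK}\pi_k\,\bpsi_{k,i}(\theta)
&&\text{(AA)},\label{eq:aa}\\
\bmu_i(\theta)&\propto\prod_{k\in\cK}\bpsi_{k,i}(\theta)^{\pi_k}
&&\text{(GA)}.\label{eq:ga}
\end{align}

\section{Asymptotic Normality of AA and GA}\label{sec:main}

As in \cite{source}, all divergences
$\dkl(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta))$ are taken to be finite. The
likelihood ratios
\begin{equation}
\br_{k,i}(\theta)\triangleq
\frac{L_k(\bxi_{k,i}|\theta)}{L_k(\bxi_{k,i}|\theta^\circ)}
\end{equation}
are then almost surely positive and finite, and so are all beliefs. Moreover
$\E[\br_{k,i}(\theta)]\le1$, since this mean is the integral of
$L_k(\cdot|\theta)$ over the set where $L_k(\cdot|\theta^\circ)>0$. The results
of \cite{source} carry one further hypothesis.

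\begin{assumption}[\textbf{Global identifiability}]\label{as:id}
No $\theta\ne\theta^\circ$ satisfies
$\dkl(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta))=0$ for all $k\in\cK$.
\end{assumption}

We record it only for comparison: the statements below hold with or without
it. We treat AA first. Conclusion \eqref{eq:clt} is \cite[Lemma~1]{source},
where the condition $\sigma_\ars>0$ is implicit in the division by
$\sigma_\ars$.

\begin{lemma}[\textbf{Asymptotic normality of AA}]\label{lem:aa}
Fix any $\theta\in\Theta$, and let
\begin{equation}
\bz_j(\theta)\triangleq\log\sum_{k\in\cK}\pi_k\br_{k,j}(\theta),\qquad
\rho_\ars\triangleq-\E[\bz_1(\theta)],\qquad
\sigma_\ars^2\triangleq\vari[\bz_1(\theta)].
\end{equation}
Under AA,
\begin{equation}\label{eq:walk}
\log\bmu_i(\theta)=\sum_{j=1}^i\bz_j(\theta)+o(\sqrt{i})
\qquad\text{almost surely}.
\end{equation}
Consequently, if $0<\sigma_\ars^2<\infty$, then for every real $t$,
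\begin{equation}\label{eq:clt}
\lim_{i\to\infty}\Pr\bigg(
\frac{\log\bmu_i(\theta)+\rho_\ars i}{\sigma_\ars\sqrt{i}}\le t\bigg)=\Phi(t).
\end{equation}
\end{lemma}

\begin{proof}
Introduce the log-normalizers and their largest magnitude,
\begin{equation}\label{eq:y}
\by_{k,j}\triangleq\log\sum_{\theta'\in\Theta}
\bmu_{j-1}(\theta')\,\br_{k,j}(\theta'),\qquad
\bd_j\triangleq\max_{k\in\cK}|\by_{k,j}|.
\end{equation}
The probability vector $\bmu_{j-1}$ is independent of the data of round $j$,
so $\E[e^{\by_{k,j}}]\le1$. By \eqref{eq:adapt} and \eqref{eq:aa},
\begin{equation}\label{eq:step}
\log\bmu_j(\theta)-\log\bmu_{j-1}(\theta)
=\log\sum_{k\in\cK}\pi_k\,\br_{k,j}(\theta)\,e^{-\by_{k,j}}.
\end{equation}
The right side is within $\bd_j$ of $\bz_j(\theta)$. For \eqref{eq:walk}, it
therefore suffices to show that $\sum_{j\le i}\bd_j=o(\sqrt{i})$ almost surely.

Apply \eqref{eq:step} to the true hypothesis, for which
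$\br_{k,j}(\theta^\circ)=1$. By Jensen's inequality the right side is at least
$-\sum_k\pi_k\by_{k,j}$. Summing over $j$ and using
$\bmu_i(\theta^\circ)\le1$, we get
\begin{equation}\label{eq:telescope}
-\sum_{j=1}^i\sum_{k\in\cK}\pi_k\by_{k,j}\le C\triangleq-\log\mu_0(\theta^\circ).
\end{equation}
Add to both sides $\sum_{j\le i}\sum_k\pi_k(e^{\by_{k,j}}-1)$, which is
integrable with mean at most $0$, and take expectations. Since $e^y-1-y\ge0$,
monotone convergence gives
\begin{equation}\label{eq:budget}
\E\Bigg[\sum_{j=1}^\infty\sum_{k\in\cK}\pi_k
\big(e^{\by_{k,j}}-1-\by_{k,j}\big)\Bigg]\le C,
\end{equation}
so the series converges almost surely. The function $e^y-1-y$ is at least $1/3$
for $|y|\ge1$, and at least $y^2/3$ for $|y|\le1$. As every $\pi_k$ is
positive, almost surely only finitely many $|\by_{k,j}|$ exceed $1$, and
$\sum_j\bd_j^2<\infty$. For each fixed $m$, Cauchy--Schwarz now yields
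\begin{equation}\label{eq:cs}
\limsup_{i\to\infty}\frac1{\sqrt{i}}\sum_{j=1}^i\bd_j
=\limsup_{i\to\infty}\frac1{\sqrt{i}}\sum_{j=m+1}^i\bd_j
\le\Bigg(\sum_{j>m}\bd_j^2\Bigg)^{1/2}.
\end{equation}
Letting $m\to\infty$ proves \eqref{eq:walk}. The $\bz_j(\theta)$ are i.i.d.,
so \eqref{eq:clt} follows from the classical CLT and Slutsky's lemma.
\end{proof}

Since \eqref{eq:walk} also covers $\theta^\circ$, the version for log-belief
ratios \cite[Corollary~1]{source} needs no further estimate.

\begin{corollary}\label{cor:ratio}
Let $\theta\ne\theta^\circ$ and
$\blambda_i(\theta)\triangleq\log\big(\bmu_i(\theta^\circ)/\bmu_i(\theta)\big)$.
Under AA, if $0<\sigma_\ars^2<\infty$, then for every real $t$,
\begin{equation}
\lim_{i\to\infty}\Pr\bigg(
\frac{\blambda_i(\theta)-\rho_\ars i}{\sigma_\ars\sqrt{i}}\le t\bigg)=\Phi(t).
\end{equation}
\end{corollary}

\begin{proof}
We have $\bz_j(\theta^\circ)=0$. Subtracting two instances of \eqref{eq:walk}
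gives $\blambda_i(\theta)=-\sum_{j\le i}\bz_j(\theta)+o(\sqrt{i})$ almost
surely. Apply the CLT and Slutsky's lemma.
\end{proof}

For completeness we include the result for GA \cite[Lemma~2]{source}. Its
proof is the one given there, which builds on \cite{nedic,lalitha}.

\begin{lemma}[\textbf{Asymptotic normality of GA}]\label{lem:ga}
Let $\theta\ne\theta^\circ$, and set
\begin{equation}
\rho_\grs\triangleq\sum_{k\in\cK}\pi_k
\dkl(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta)),\qquad
\sigma_\grs^2\triangleq\vari\Bigg[\sum_{k\in\cK}\pi_k\log\br_{k,1}(\theta)\Bigg].
\end{equation}
Under GA, if $0<\sigma_\grs^2<\infty$, then for every real $t$,
\begin{equation}
\lim_{i\to\infty}\Pr\bigg(
\frac{\blambda_i(\theta)-\rho_\grs i}{\sigma_\grs\sqrt{i}}\le t\bigg)=\Phi(t).
\end{equation}
\end{lemma}

\begin{proof}
The normalizers in \eqref{eq:adapt} and \eqref{eq:ga} cancel in the belief
ratio. Hence
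$\blambda_j(\theta)-\blambda_{j-1}(\theta)=-\sum_k\pi_k\log\br_{k,j}(\theta)$.
These increments are i.i.d.\ with mean $\rho_\grs$ and variance
$\sigma_\grs^2$, and $\blambda_0(\theta)$ is finite, so the CLT applies.
\end{proof}

The learning rate of AA, which is the input to the proof in \cite{source}, is
now a by-product. Indeed, $\bz_1(\theta)$ lies between the integrable variables
$\sum_k\pi_k\log\br_{k,1}(\theta)$ and $\sum_k\pi_k\br_{k,1}(\theta)-1$. The
strong law of large numbers and \eqref{eq:walk} thus recover the federated rate
of \cite{rate}:
\begin{equation}\label{eq:rate}
\frac1i\log\bmu_i(\theta)\to-\rho_\ars\qquad\text{almost surely}.
\end{equation}
Likewise, when all the variances are finite, \eqref{eq:walk} and the
multivariate CLT show that the log-beliefs are \emph{jointly} asymptotically
normal, with the covariance matrix of $(\bz_1(\theta))_{\theta\in\Theta}$.

\begin{remark}
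Under AA the agents may start from different priors, as long as each hypothesis
has positive mass for at least one agent (compare \cite[Remark~1]{source}).
Then $\bmu_1$ is almost surely positive. Conditioning on the first round and
restarting from $\bmu_1$ gives \eqref{eq:walk}, and with it \eqref{eq:clt} and
Corollary~\ref{cor:ratio}.
\end{remark}

\section{An Analytical Example}

When the agents' data are dependent, Assumption~\ref{as:id} does not force
exponential learning under AA. To see this, take two agents with
$\pi_1=\pi_2=1/2$, and let $\Theta=\{1,2,3\}$ with $\theta^\circ=1$. Under the
true hypothesis, both agents observe the same fair sign $\bs_i\in\{-1,1\}$.
Their likelihoods are
\begin{equation}
L_k(s|1)=\frac12,\qquad
L_1(s|2)=\frac{2+s}4,\qquad
L_2(s|2)=\frac{2-s}4,\qquad
L_k(s|3)=\frac{2+s}4.
\end{equation}
Each agent can tell both wrong hypotheses from the truth, so
Assumption~\ref{as:id} holds. Yet $\br_{1,j}(2)+\br_{2,j}(2)=2$, so
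$\bz_j(2)=0$. By \eqref{eq:rate}, $\bmu_i(2)$ does not decay exponentially.

For the third hypothesis, $\bz_j(3)=\log(1+\bs_j/2)$, which gives
$\rho_\ars=\frac12\log\frac43$ and $\sigma_\ars=\frac12\log3$. The CLT for
$\log\bmu_i(3)$ is therefore part of the statement of \cite[Lemma~1]{source}.
The proof given there uses an exponentially decaying bound on \emph{all} wrong
hypotheses at once, so as written it does not reach this case. The proof of
Lemma~\ref{lem:aa} covers it without change.

\section{Conclusion}

We gave a direct proof of the asymptotic normality results of \cite{source}.
Because the belief in the true hypothesis cannot exceed one, the log-normalizers
under AA are square summable, and their total effect vanishes on the scale
$\sqrt{i}$. The argument depends little on the presence of a server.
Appendix~\ref{app:network}, which is not used above, combines it with a known
CLT for random matrices to treat AA on decentralized networks, a setting left
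for future work in \cite{source}.

\appendix

\section{Extension to Decentralized Networks}\label{app:network}

Let $A=[a_{\ell k}]$ be a nonnegative $K\times K$ matrix whose columns sum to
one, and suppose that some power $A^n$ has all its entries at least $a>0$. Let
$\pi$ be the positive probability vector with $A\pi=\pi$. In AA diffusion
\cite{zhao,rate}, each agent keeps its own belief, starts from a fixed positive
prior $\mu_{k,0}$, and updates by
\begin{equation}\label{eq:diffusion}
\bmu_{k,j}(\theta)=\sum_{\ell\in\cK}a_{\ell k}\,
\bmu_{\ell,j-1}(\theta)\,\br_{\ell,j}(\theta)\,e^{-\by_{\ell,j}}.
\end{equation}
Here $\by_{\ell,j}$ and $\bd_j$ are as in \eqref{eq:y}, with $\bmu_{\ell,j-1}$
in place of $\bmu_{j-1}$.

We use the following theorem of Hennion \cite{hennion}, also recalled in
\cite{grama}. Let $\bG_j$ be i.i.d.\ nonnegative $K\times K$ matrices with no
zero row or column. Suppose that the logarithms of their column sums are square
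integrable, and that some product $\bG_n\cdots\bG_1$ is entrywise positive with
positive probability. Then there are constants $\gamma$ and $\sigma^2\ge0$ such
that, for each fixed positive vector $v$, the variable
$(\log\|\bG_i\cdots\bG_1v\|_1-\gamma i)/\sqrt{i}$ converges in distribution to
$\mathcal N(0,\sigma^2)$.

\begin{lemma}[\textbf{Asymptotic normality of AA diffusion}]
Fix $\theta$ such that $\E[(\log\br_{\ell,1}(\theta))^2]<\infty$ for all
$\ell$. There are constants $\gamma$ and $\sigma^2\ge0$ such that, for every
agent $k$, the variable $(\log\bmu_{k,i}(\theta)-\gamma i)/\sqrt{i}$ converges
in distribution to $\mathcal N(0,\sigma^2)$.
\end{lemma}

\begin{proof}
Jensen's inequality in \eqref{eq:diffusion}, together with $A\pi=\pi$, gives
\[
\sum_k\pi_k\log\bmu_{k,j}(\theta^\circ)\ge
\sum_k\pi_k\log\bmu_{k,j-1}(\theta^\circ)-\sum_k\pi_k\by_{k,j}.
\]
Thus \eqref{eq:telescope} holds with
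$C=-\sum_k\pi_k\log\mu_{k,0}(\theta^\circ)$. We still have
$\E[e^{\by_{k,j}}]\le1$, so \eqref{eq:budget} and \eqref{eq:cs} again give
$\sum_{j\le i}\bd_j=o(\sqrt{i})$ almost surely.

Put $[\bG_j]_{k\ell}\triangleq a_{\ell k}\br_{\ell,j}(\theta)$. These matrices
meet Hennion's conditions: they have the zero pattern of $A^{\mathsf T}$, and
column $\ell$ sums to a fixed positive multiple of $\br_{\ell,j}(\theta)$. Let
$\bnu_i\triangleq\bG_i\cdots\bG_1v$, where $v_k=\mu_{k,0}(\theta)$. Induction
in \eqref{eq:diffusion} shows that
\[
\big|\log\bmu_{k,i}(\theta)-\log\bnu_{k,i}\big|\le\sum_{j=1}^i\bd_j
=o(\sqrt{i})\qquad\text{almost surely}.
\]
Since the entries of $A^n$ lie in $[a,1]$, for $i\ge n$ we also have
\[
\big|\log\bnu_{k,i}-\log\|\bnu_{i-n}\|_1\big|
\le\log\frac1a+\sum_{j=i-n+1}^i\max_{\ell}|\log\br_{\ell,j}(\theta)|.
\]
The law of the right side does not depend on $i$, so after division by
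$\sqrt{i}$ it tends to zero in probability. Hennion's theorem for
$\|\bnu_{i-n}\|_1$ and Slutsky's lemma complete the proof.
\end{proof}

\end{document}
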